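\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\SP}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\viol}{\operatorname{viol}}

\title{A sharp safeguard for the springback penalty\\ and the complexity of blow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The springback penalty $\|x\|_1-\frac{\alpha}{2}\|x\|_2^2$ of An, Wu and Yuan is unbounded below, and the difference-of-convex algorithm designed for it can blow up. We ask whether blow-up can be ruled out, or foreseen, from the data. Let $p$ be the optimal value of basis pursuit. We prove that the algorithm converges whenever $\alpha p\le 1/2$, for every sensing matrix and every noise level, and that the constant $1/2$ is optimal. Moreover, for every $c>1/2$, deciding blow-up on instances with $\alpha p<c$ is PSPACE-hard. For noise-free measurements, deciding blow-up is PSPACE-complete, and the smallest unsafe $\alpha$ cannot be approximated within a factor $2^n$ in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$. Even where convergence is guaranteed, it is PSPACE-complete to decide whether the algorithm recovers a given sparse signal.
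\end{abstract}

\textbf{Keywords.} signal recovery, springback penalty, difference-of-convex algorithm, blow-up, PSPACE-completeness

\section{Introduction}
In signal recovery, a vector $\bar x\in\R^n$ is to be estimated from measurements $b=A\bar x+e$, where $A\in\R^{m\times n}$ has full row rank, $m<n$, and $\|e\|_2\le\tau$. The candidates for $\bar x$ form the set
\[
\Omega:=\{x\in\R^n:\|Ax-b\|_2\le\tau\}.
\]
We assume $\|b\|_2>\tau$, so that $0\notin\Omega$. For sparse signals, the standard model is basis pursuit (BP) \cite{CDS}, whose optimal value we denote by
\begin{equation}\label{eq:bp}
p:=\min_{x\in\Omega}\|x\|_1>0 .
\end{equation}
Non-convex penalties, such as the minimax concave penalty (MCP) \cite{Zhang} and the $\ell_{1-2}$ penalty \cite{YLHX}, are used to reduce the bias of BP. In this spirit, An, Wu and Yuan \cite{AWY} introduced the \emph{springback} penalty and the model
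\begin{equation}\label{eq:model}
\min_{x\in\Omega}\ \SP_\alpha(x):=\|x\|_1-\frac{\alpha}{2}\|x\|_2^2,\qquad \alpha>0 .
\end{equation}
They solve it by the difference-of-convex algorithm (DCA) \cite{PL}. With the starting point used in their experiments, this \emph{DCA-springback} reads
\begin{equation}\label{eq:dca}
x^0=0,\qquad x^{k+1}\in\arg\min_{x\in\Omega}\ \big\{\|x\|_1-\alpha\ip{x^k}{x}\big\}.
\end{equation}
In particular, $x^1$ solves BP.

Unlike the MCP and the $\ell_{1-2}$ penalty, the springback penalty is not bounded below. Since $\Omega$ contains lines, the model \eqref{eq:model} never has a global minimizer. A subproblem in \eqref{eq:dca} may be unbounded as well, and we then say that the algorithm \emph{blows up}. Runs with very large errors are reported in \cite[Section 6.2]{AWY} under the name ``violating behavior'', and the safeguard
\begin{equation}\label{eq:old}
\alpha\le\frac{2\sigma_{\min}(A)}{\|b\|_2+\tau}
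\end{equation}
is proposed against them. Its derivation uses $\|Ax\|_2\ge\sigma_{\min}(A)\|x\|_2$, which fails on the kernel of $A$, and we will see that \eqref{eq:old} does not prevent blow-up. This raises the following question.
\begin{quote}
\emph{Which values of $\alpha$ are safe, and can one tell from $(A,b,\tau)$ whether the DCA-springback will blow up?}
\end{quote}

The answer changes abruptly at $\alpha p=1/2$. If $\alpha p\le1/2$, then every run converges and the model has a local minimizer (Theorem \ref{thm:safe}). Both conclusions fail for any larger constant (Theorem \ref{thm:sharp}). For every $c>1/2$, deciding blow-up on instances with $\alpha p<c$ is already PSPACE-hard (Theorem \ref{thm:noisy}). For $\tau=0$, deciding blow-up is PSPACE-complete, and it is PSPACE-hard to locate the smallest unsafe $\alpha$ even within a factor $2^n$ (Corollary \ref{cor:gap}). The reason is that the iteration \eqref{eq:dca} can carry out any polynomial-space computation. It does so even for tiny $\alpha p$, which makes it PSPACE-complete to decide whether a given sparse signal is recovered (Theorem \ref{thm:recovery}).

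Several earlier results are related. Chen and Gu \cite{CG} obtained guarantees for nondecreasing weakly convex penalties whose non-convexity is small, under a null space condition; our safeguard needs no condition on $A$. Global minimization with concave sparsity penalties is strongly NP-hard \cite{CGWWYY}. For indefinite quadratic programs, finding a local minimizer is NP-hard \cite{AZ} and finding a KKT point is CLS-complete \cite{FGHS}. These hardness results concern solutions rather than the path of an algorithm. PSPACE-completeness of the path is known for the simplex method \cite{APR,FS} and the $k$-means method \cite{RW}. For maximizing a convex quadratic over a polytope, the closest result we know is the exponential lower bound of Bach, Disser, Huiberts and Mosis \cite{BDHM} for the active-set method. We are not aware of an earlier PSPACE-hardness result for the DCA with a sparsity penalty.

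Our simulation borrows two ideas. As in \cite{BDHM}, a long run comes from walking along a polygonal parabola, which we describe by the tent map as in \cite{Yar,BHH}. As in Orponen's work on Hopfield networks \cite{Orp}, a clock forces a symmetric network to pass information in one direction. Here the interaction must in addition be the squared Euclidean norm, and all inequalities must be enforced by the $\ell_1$ norm.

Section \ref{sec:pre} collects preliminaries, and Section \ref{sec:safe} proves the safeguard and its sharpness. Section \ref{sec:sim} contains the simulation, which Section \ref{sec:blow} applies to blow-up. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
This section fixes notation and records the basic facts used later.

\subsection{Notations}
We write $\one$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $t_-:=\max\{-t,0\}$. The smallest of the $m$ singular values of $A$ is $\sigma_{\min}(A)$. The Euclidean norm of a linear form $\chi$ is $\|\chi\|_2$. A system $Ax=b$ is \emph{normalized} if the rows of $A$ are orthogonal and have lengths in $[1,3/2]$. By Gram--Schmidt orthogonalization and rational scaling, a rational affine subspace can be described by a normalized rational system in polynomial time.

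\subsection{Runs and blow-up}
A \emph{run} is any sequence of choices in \eqref{eq:dca}, continued as long as possible. It blows up if it reaches a subproblem that has no solution. The convex function
\begin{equation}\label{eq:major}
M_k(x):=\|x\|_1-\alpha\ip{x^k}{x}+\frac\alpha2\|x^k\|_2^2=\SP_\alpha(x)+\frac\alpha2\|x-x^k\|_2^2
\end{equation}
is minimized over $\Omega$ at $x^{k+1}$. This gives the usual descent inequality
\begin{equation}\label{eq:descent}
\SP_\alpha(x^{k+1})+\frac\alpha2\|x^{k+1}-x^k\|_2^2\le\SP_\alpha(x^k),\qquad k\ge1 .
\end{equation}
Blow-up is the only way in which convergence can fail.

\begin{proposition}\label{prop:dich}
The function $\|x\|_1-\ip{\xi}{x}$ attains its minimum on $\Omega$ if
\begin{equation}\label{eq:solv}
\ip{\xi}{v}\le\|v\|_1\quad\text{for all }v\in\ker A,
\end{equation}
and it is unbounded below otherwise. Every run that does not blow up converges to a critical point of \eqref{eq:model}.
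\end{proposition}
\begin{proof}
If $v$ violates \eqref{eq:solv}, then the function tends to $-\infty$ in the direction $v$. Under \eqref{eq:solv}, its minimization over $\{x:Ax=y\}$ is a bounded linear program for every $y\in\R^m$. The optimal value is a finite convex function of $y$, so it attains its minimum on the ball $\|y-b\|_2\le\tau$.

Consider an infinite run, and let $v$ be the orthogonal projection of $x^k$ onto $\ker A$. By \eqref{eq:solv}, $\alpha\|v\|_2^2\le\|v\|_1\le\sqrt n\|v\|_2$. Since $Ax^k$ is also bounded, the run is bounded. Let $F$ equal $\SP_\alpha$ on $\Omega$ and $+\infty$ elsewhere. It is semi-algebraic and continuous on its closed domain, and $\alpha(x^k-x^{k+1})\in\partial F(x^{k+1})$. For such a function, a bounded sequence that satisfies \eqref{eq:descent} and $\operatorname{dist}(0,\partial F(x^{k+1}))\le\alpha\|x^{k+1}-x^k\|_2$ converges to a critical point \cite[Theorem 2.9]{ABS}.
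\end{proof}

\subsection{A glance at the complexity tools}\label{sec:tools}
In complexity statements, all data are rational and written in binary. When $\tau=0$, we make the run unique by solving each subproblem, as a linear program in the positive and negative parts of $x$, with a fixed polynomial-time method that returns a vertex. The columns of $A$ on the support of $x^k$ are then independent, so $x^k$ is one of at most $2^n$ vectors of polynomial size. By \eqref{eq:descent}, the run blows up or becomes constant within $2^n+1$ steps. Hence it can be followed to its end in polynomial space. None of our lower bounds depends on this tie-breaking convention.

A \emph{monotone network} is a map $\Phi:\{0,1\}^N\to\{0,1\}^N$ such that $\Phi_i(a)=1$ exactly when $\sum_{j\in I_i}a_j>\theta_i$, where $|I_i|\le2$ and $\theta_i\in\{1/2,3/2\}$. Thus its nodes are OR and AND gates. We call $(\Phi,a)$ \emph{accepting} if the first entry of $\Phi^k(a)$ equals $1$ for some $k\ge0$. If so, this happens for some $k<2^N$. The following fact is standard.

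\begin{lemma}\label{lem:net}
It is PSPACE-hard to decide whether $(\Phi,a)$ is accepting.
\end{lemma}
\begin{proof}
One step of a deterministic polynomial-space machine is computed by a polynomial-size circuit on the bits of a configuration, one of which flags acceptance. Carry every wire together with its negation, so that only AND and OR gates are needed. Arrange the gates in layers by inserting copying gates, and identify the output layer with the input layer. Let $a$ hold the initial configuration on this layer and zeros elsewhere. Gates map zeros to zero, so only one layer is nonzero at a time, and each round performs one step of the machine. Take the acceptance flag as the first node.
\end{proof}

We also need a quantitative form of uniqueness in linear programming. For a polytope $\mathcal P=\{g\in\R^D:s_j(g)\ge0\text{ for all }j\}$ defined by affine functions $s_j$, put $\viol(g):=\sum_j(s_j(g))_-$.

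\begin{lemma}\label{lem:margin}
There is a polynomial $\pi$ with the following property. Suppose that $\ip{w}{\cdot}$ has a unique maximizer $g^*$ on $\mathcal P$, and that $w$ and the $s_j$ have total encoding length at most $S$. Then, for $0<\gamma\le2^{-\pi(S)}$,
\begin{equation}\label{eq:margin}
\gamma^{-1}\viol(g)+\ip{w}{g^*-g}\ge\gamma\|g-g^*\|_2\qquad\text{for all }g\in\R^D .
\end{equation}
\end{lemma}
\begin{proof}
The vertices of $\mathcal P$ have polynomial encoding length \cite[Chapter 10]{Sch}. Hence $\ip{w}{g^*-g}\ge\gamma_0\|g-g^*\|_2$ holds at all vertices with $\gamma_0=2^{-\mathrm{poly}(S)}$, and on all of $\mathcal P$ by convexity. Hoffman's bound gives $\operatorname{dist}(g,\mathcal P)\le H\viol(g)$ with $H=2^{\mathrm{poly}(S)}$; see \cite{Hof} and \cite[Chapter 10]{Sch}. Passing from $g$ to its nearest point in $\mathcal P$ yields
\[
\ip{w}{g^*-g}\ge\gamma_0\|g-g^*\|_2-(\gamma_0+\|w\|_2)H\viol(g),
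\]
which implies \eqref{eq:margin}.
\end{proof}

\section{A sharp safeguard for the DCA-springback}\label{sec:safe}
We first give a condition on $\alpha$ that can be checked after the first iteration, and then show that its constant cannot be improved.

\subsection{Convergence guarantee}
\begin{theorem}[safeguard]\label{thm:safe}
Suppose that $\alpha p\le1/2$. Then every run converges to a critical point and satisfies $\|x^k\|_1<2p$ for all $k$. Moreover, the model \eqref{eq:model} has a local minimizer.
\end{theorem}
\begin{proof}
Let $\rho:=2p/(1+\sqrt{1-2\alpha p})$, so that $\rho-\alpha\rho^2/2=p$ and $p<\rho\le2p\le1/\alpha$. Since $\|x\|_2\le\|x\|_1$,
\begin{equation}\label{eq:wall}
\SP_\alpha(x)\ge p\quad\text{whenever}\quad\|x\|_1=\rho .
\end{equation}
The point $x^1$ lies in $U:=\{x\in\Omega:\|x\|_1<\rho,\ \SP_\alpha(x)<p\}$. Suppose $x^k\in U$. Then $\alpha\|x^k\|_\infty<1$, so $x^{k+1}$ exists by Proposition \ref{prop:dich}. On the segment from $x^k$ to $x^{k+1}$, the convexity of \eqref{eq:major} gives $\SP_\alpha\le M_k\le M_k(x^k)<p$. By \eqref{eq:wall}, the segment does not meet the sphere $\|x\|_1=\rho$, and so $x^{k+1}\in U$. The run is therefore infinite, and it converges by Proposition \ref{prop:dich}.

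Finally, a minimizer of $\SP_\alpha$ on the compact set $\{x\in\Omega:\|x\|_1\le\rho\}$ has value less than $p$. By \eqref{eq:wall} it satisfies $\|x\|_1<\rho$, so it is a local minimizer on $\Omega$.
\end{proof}

\subsection{Optimality of the constant}
On the nonnegative orthant of $\R^d$ we have $\SP_1(x)=\frac d2-\frac12\|x-\one\|_2^2$. The sphere of radius $\sqrt{d-1}$ around $\one$ thus coincides there with the level set $\SP_1=1/2$. If the feasible set is the ball bounded by this sphere, an arbitrarily small shift of its center makes the iterates slide along the boundary. One additional column then lets them escape.

For later use, we allow the shift and the radius to vary from step to step. Put
\[
\mathcal C(\mu,\varrho):=\big\{(x,z)\in\R^d\times\R:\ \|x+\tfrac z2e_1-\one-\mu e_1\|_2\le\varrho\big\}.
\]
Let $(x^0,z^0)=0$, and let $(x^{k+1},z^{k+1})$ minimize
\begin{equation}\label{eq:J}
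J_k(x,z):=\|x\|_1+|z|-\ip{x^k}{x}-z^kz\quad\text{over}\quad\mathcal C(\mu_k,\varrho_k).
\end{equation}
This set is invariant under translations along $(e_1,-2)$. So a minimizer can exist only if
\begin{equation}\label{eq:three}
|x_1^k-2z^k|\le3 .
\end{equation}

\begin{lemma}\label{lem:ball}
\begin{enumerate}
\item[(a)] If $-1\le\mu_k<0$ for all $k$, then all iterates satisfy $z^k=0$ and $0\le x_1^k<1$.
\item[(b)] If $4\le\varrho_k\le\sqrt{d-1}$ for all $k$, $\sum_k(\mu_k)_-\le1/(2d^2)$, and $\liminf_k\mu_k>0$, then there is no infinite sequence of iterates.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume the claim for $k$. If $z\ne0$, replacing $(x,z)$ by $(x+\frac z2e_1,0)$ preserves feasibility and changes $J_k$ by at most $(1+x_1^k)|z|/2-|z|<0$. If $z=0$ and $x_1\notin[0,1+\mu_k]$, moving $x_1$ to the nearest point of this interval preserves feasibility and decreases $J_k$. The claim follows for $k+1$.

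(b) Suppose that the sequence is infinite. Put $w^k:=\one-x^k$ and $u^k:=w^k/\|w^k\|_2$. We show by induction that
\begin{equation}\label{eq:ind}
x^k\ge0,\qquad z^k\le0,\qquad w_2^k=\dots=w_d^k>0,\qquad u_1^k\le d^{-1/2}+\sum_{j<k}(\mu_j)_- .
\end{equation}
This is clear for $k=0$. Assume it for $k$. By \eqref{eq:three}, the number $\beta:=z^k+w_1^k/2$ lies in $[-1,1/2]$. We have
\[
J_k(x,z)=\ip{w^k}{x+\tfrac z2e_1}+\big(\|x\|_1-\ip{\one}{x}\big)+\big(|z|-\beta z\big).
\]
The last two terms are nonnegative, and the last one is positive for $z>0$. The first term is minimal exactly when $x+\frac z2e_1$ equals
\[
\tilde x:=\one+\mu_ke_1-\varrho_ku^k .
\]
We claim that $\tilde x\ge0$. For $i\ge2$, this follows from $u_i^k\le(d-1)^{-1/2}$. With $E:=1/(2d^2)$, we also have
\[
\tilde x_1\ge1-E-\sqrt{d-1}\,(d^{-1/2}+E)\ge\frac1{2d}-dE=0 .
\]
Thus $(\tilde x,0)$ minimizes all three terms at once. It follows that $z^{k+1}\le0$ and $x^{k+1}=\tilde x-\frac12z^{k+1}e_1\ge0$. Equivalently,
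\[
w^{k+1}=\varrho_ku^k-\mu_k'e_1,\qquad\mu_k':=\mu_k-\tfrac12z^{k+1}\ge\mu_k .
\]
Writing $u_1^k=\cos\vartheta_k$ with $0<\vartheta_k<\pi$, we obtain
\begin{equation}\label{eq:cot}
\cot\vartheta_{k+1}=\cot\vartheta_k-\frac{\mu_k'}{\varrho_k\sin\vartheta_k}.
\end{equation}
If $\mu_k'\ge0$, then $u_1^{k+1}\le u_1^k$. Otherwise $\|u^{k+1}-u^k\|_2\le2|\mu_k'|/\varrho_k\le(\mu_k)_-$. This proves \eqref{eq:ind}.

Since $\liminf_k\mu_k>0$, the recursion \eqref{eq:cot} gives $\cot\vartheta_k\to-\infty$, that is, $u_1^k\to-1$. Hence $x_1^{k+1}\ge1+\mu_k-\varrho_ku_1^k>3$ for large $k$. As $z^{k+1}\le0$, this contradicts \eqref{eq:three}.
\end{proof}

\begin{theorem}[sharpness]\label{thm:sharp}
For every $c>1/2$, there is an instance with $\alpha p<c$ on which every run blows up. There is also an instance with $\alpha p<c$ on which the model \eqref{eq:model} has no local minimizer.
\end{theorem}
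\begin{proof}
Let $d\ge17$ and $0<\mu<2/5$, and take
\[
\alpha=1,\qquad b=\one+\mu e_1\in\R^d,\qquad\tau=\sqrt{d-1},\qquad A=[\,I,\ \tfrac12e_1\,]\ \text{ or }\ A=[\,I,\ e_1\,].
\]
In both cases $(b-\tau d^{-1/2}\one,0)$ is feasible, so
\begin{equation}\label{eq:pball}
p\le d-\sqrt{d(d-1)}+\mu\le\frac12+\frac1d+\mu .
\end{equation}
This is less than $c$ for large $d$ and small $\mu$. For the first matrix, every run blows up by Lemma \ref{lem:ball}(b).

For the second matrix, suppose that $(x,z)$ is a local minimizer. If $x_1z\ne0$, the objective is locally strictly concave along $(e_1,-1)$, which is impossible. By symmetry we may assume $z=0$. Then $x\ne0$ is a local minimizer of $\SP_1$ on the ball $\|x-b\|_2\le\tau$, and strict concavity in a nonzero entry places it on the boundary. There are $\lambda\ge0$ and $\xi\in\partial\|x\|_1$ with
\begin{equation}\label{eq:kkt}
\xi-x+\lambda(x-b)=0 .
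\end{equation}

Suppose $\lambda\ge1$. The first entry of $(\lambda-1)x=\lambda b-\xi$ is positive, so $\lambda>1$. Then $x>0$, $\xi=\one$, and $x=b+\tau e_1$. The directional derivative along $(e_1,-1)$ is $2-x_1<0$, a contradiction.

Suppose $\lambda<1$, and let $\Lambda$ be the support of $x$. If $|\Lambda|=1$, feasibility forces $x=b_1e_1$, which violates \eqref{eq:kkt}. If $|\Lambda|\ge2$, then $\sum_{i\notin\Lambda}b_i^2<\tau^2$ because $b_1^2<2$. The boundary points supported in $\Lambda$ therefore form a sphere of positive radius and dimension. For $x'\ne x$ on this sphere and close to $x$, \eqref{eq:kkt} gives $\SP_1(x')-\SP_1(x)=\frac{\lambda-1}2\|x'-x\|_2^2<0$, again a contradiction.
\end{proof}

\subsection{On the two safeguards}
Scaling the least-norm solution of $Ax=b$ by $1-\tau/\|b\|_2$ shows that $p\le\sqrt n(\|b\|_2-\tau)/\sigma_{\min}(A)$. Theorem \ref{thm:safe} thus gives the following replacement for \eqref{eq:old}:
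\[
\alpha\le\frac{\sigma_{\min}(A)}{2\sqrt n\,(\|b\|_2-\tau)} .
\]
A toy example shows that the factor $\sqrt n$ is needed. Let $A=(2,1,\dots,1)\in\R^{1\times n}$, $b>0$, and $\tau=0$. Then $\sigma_{\min}(A)=\sqrt{n+3}$ and $x^1=\frac b2e_1$. The vector $e_1-2e_2$ violates \eqref{eq:solv} for $\xi=\alpha x^1$ as soon as $\alpha b>6$. For $n=b=10$, the value $\alpha=0.7$ recommended in \cite{AWY} satisfies \eqref{eq:old}, yet the second subproblem is unbounded.

\section{Simulation by the DCA-springback}\label{sec:sim}
We now make the iteration \eqref{eq:dca} evaluate a monotone network. We first work with a convex quadratic $\Psi$ on a polytope $\mathcal P$. An \emph{orbit} is a sequence of vertices $g^1,g^2,\dots$ such that $g^{k+1}$ is the unique maximizer of $\ip{\nabla\Psi(g^k)}{\cdot}$ on $\mathcal P$.

\subsection{A clock}
Let $q\ge2$, $h:=2^{-q}$, and let $\mathcal T(r):=\min\{2r,2-2r\}$ be the tent map. Define
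\[
\mathcal K:=\{t\in\R^{q+1}:0\le t_0\le1-h,\ \ 0\le t_i\le\mathcal T(t_{i-1})\text{ for }1\le i\le q\},\qquad
\Gamma(t):=t_0-\sum_{i=1}^q4^{-i}t_i .
\]
The polytope $\mathcal K$ is given by $3q+2$ inequalities. For $0\le j<2^q$, let $t[j]:=(jh,\mathcal T(jh),\dots,\mathcal T^q(jh))$. Since $\mathcal T^i(r)=2\operatorname{dist}(2^{i-1}r,\mathbb Z)$ for $i\ge1$, we have $t[j]_q\in\{0,1\}$ and
\begin{equation}\label{eq:signal}
t[j]_{q-1}=0\ \text{ if }4\mid j,\qquad t[j]_{q-1}\in\{\tfrac12,1\}\ \text{ otherwise}.
\end{equation}

\begin{lemma}\label{lem:clock}
Let $\psi(t):=t_0^2+2ht_0-\Gamma(t)$. The unique maximizer of $\ip{\nabla\psi(t[j])}{\cdot}$ on $\mathcal K$ is $t[\min\{j+1,2^q-1\}]$.
\end{lemma}
\begin{proof}
Summing the identity $(2r-r')(2-2r-r')=4r(1-r)-r'(1-r')-r'$ along consecutive entries of $t$ gives
\[
\Gamma(t)-t_0^2=\sum_{i=1}^q4^{-i}(2t_{i-1}-t_i)(2-2t_{i-1}-t_i)+4^{-q}t_q(1-t_q).
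\]
All terms on the right are nonnegative on $\mathcal K$. If $t_0=j'h$ for an integer $j'$, they all vanish exactly when $t=t[j']$. It remains to observe that
\[
\ip{\nabla\psi(t[j])}{t}=(j+1)^2h^2-\big(t_0-(j+1)h\big)^2-\big(\Gamma(t)-t_0^2\big).\qedhere
\]
\end{proof}

\subsection{Running a network on a polytope}
\begin{proposition}\label{prop:orbit}
Given $(\Phi,a)$, one can compute in polynomial time a polytope $\mathcal P\subseteq[0,1]^D$, a function $\Psi=u_0+\sum_{i\ge1}u_i^2$ with rational linear forms $u_i$, vertices $g^1$ and $\bar g$, and an integer $T$, such that $g^1$ starts an orbit with the following properties. A distinguished coordinate $y_*$ equals $0$ at $g^1$, equals $1$ at $\bar g$, and lies in $\{0,1\}$ along the orbit. If $(\Phi,a)$ is accepting, then $g^k=\bar g$ for all $k\ge T$. Otherwise $y_*=0$ along the whole orbit.
\end{proposition}
\begin{proof}
We arrange four copies of the network in a ring and give each copy its own clock. Consider the graph with nodes $(\ell,i)$, where $\ell\in\{1,2,3,4\}$ is read modulo $4$ and $1\le i\le N$, and one further node $*$. Join $(\ell,j)$ to $(\ell+1,i)$ whenever $j\in I_i$, and join $*$ to the four nodes $(\ell,1)$. Put $\theta_{(\ell,i)}:=\theta_i$ and $\theta_*:=1/2$. Let $\Delta$ be the maximum degree, $K:=4\Delta+2$, $q:=N+3$, and $T:=2^q$.

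Let $\mathcal P:=\mathcal K^4\times[0,1]^{4N+1}$, with points $g=(t^1,\dots,t^4,y)$, and define
\[
\Psi(g):=W^2\sum_\ell\psi(t^\ell)+\sum_{\ell,i}\big(y_{(\ell,i)}-Kt^\ell_{q-1}\big)^2+\sum_{\text{edges }\{v,v'\}}(y_v+y_{v'})^2-2\sum_v\theta_vy_v .
\]
The gradient of $\Psi$ with respect to $t^\ell$ differs from $W^2\nabla\psi(t^\ell)$ by a vector of norm at most $2NK^2$. By Lemma \ref{lem:margin}, we can choose an integer $W$ of polynomial length so that this difference does not change the maximizers in Lemma \ref{lem:clock}. At $g^1$, set $t^\ell=t[6-\ell]$, let copy $1$ hold $a$, and set all other entries of $y$ to zero. At $\bar g$, set $t^\ell=t[2^q-1]$ and $y_*=1$, and set all other entries of $y$ to zero.

A linear function on $\mathcal P$ is maximized factor by factor. At time $k$, clock $\ell$ is therefore at $t[\min\{k+5-\ell,2^q-1\}]$. The next value of $y_v$ is $1$ or $0$ according to the sign of $\partial\Psi/\partial y_v$, where
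\begin{align}
\tfrac12\,\partial\Psi/\partial y_v&=(1+\deg v)y_v+\sum_{v'\sim v}y_{v'}-Kt^\ell_{q-1}-\theta_v\qquad\text{for }v=(\ell,i),\label{eq:field}\\
\tfrac12\,\partial\Psi/\partial y_*&=4y_*+\sum_\ell y_{(\ell,1)}-\tfrac12 .\label{eq:latch}
\end{align}
For Boolean $y$, these numbers lie in $\mathbb Z+\frac12$ by \eqref{eq:signal}. Hence all maximizers are unique, and the orbit exists.

Call copy $\ell$ \emph{open} if $t^\ell_{q-1}=0$. By \eqref{eq:signal}, only copy $k+1$ can be open at time $k$, and it is open if $k\le2^N$. A copy that is not open becomes zero in the next step, by \eqref{eq:field} and the choice of $K$.

We claim that, as long as $y_*=0$, all copies except copy $k$ are zero at time $k$, and copy $k$ holds either $\Phi^{k-1}(a)$ or $0$, the former if $k\le2^N$. Indeed, suppose that copy $k+1$ is open. Since copies $k+1$ and $k+2$ are zero, \eqref{eq:field} at $v=(k+1,i)$ reduces to $\sum_{j\in I_i}y_{(k,j)}-\theta_i$. So copy $k+1$ receives the image of copy $k$ under $\Phi$. As $\Phi(0)=0$, the claim follows by induction.

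By \eqref{eq:latch}, $y_*$ becomes $1$ if and only if $(\Phi,a)$ is accepting. In that case it does so by time $2^N+1$ and then stays at $1$. From time $T-1$ on, all clocks rest at $t[2^q-1]$ and no copy is open. Hence $g^k=\bar g$ for $k\ge T$ in the accepting case.
\end{proof}

\subsection{From polytopes to sensing matrices}
The next theorem turns the orbit into a run of the DCA-springback. The run is the same for a wide range of $\alpha$, and every subproblem has a sharp minimum.

\begin{theorem}[simulation]\label{thm:sim}
Given $(\Phi,a)$ and rational numbers $C\ge1$ and $\epsilon>0$, one can compute in polynomial time a normalized system $A_0x=b_0\ne0$ with solution set $\mathcal A\subset\R^{n_0}$, a point $\bar x\in\mathcal A$, a linear form $\chi$ with $\chi(\bar x)=1$, an integer $T$, and $\nu\in(0,1]$. The dimension $n_0$ does not depend on $C$ or $\epsilon$. There are points $\hat x^0=0$ and $\hat x^1,\hat x^2,\ldots\in\mathcal A$ such that:
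\begin{enumerate}
\item[(i)] $\|\hat x^k\|_1\le\epsilon$ and $\chi(\hat x^k)\in\{0,1\}$ for all $k$, and $\chi(\hat x^1)=0$;
\item[(ii)] for all $k\ge0$, $\alpha\in[1/C,C]$, and $x\in\mathcal A$,
\[
\|x\|_1-\|\hat x^{k+1}\|_1-\alpha\ip{\hat x^k}{x-\hat x^{k+1}}\ge\nu\|x-\hat x^{k+1}\|_2 ;
\]
\item[(iii)] if $(\Phi,a)$ is accepting, then $\hat x^k=\bar x$ for $k\ge T$, and otherwise $\chi(\hat x^k)=0$ for all $k$;
\item[(iv)] $\bar x$ is the unique sparsest point of $\mathcal A$, and it has at most $\sqrt{n_0}$ nonzero entries.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the data of Proposition \ref{prop:orbit}. Describe $\mathcal P$ by inequalities $s_j(g)\ge0$, $j\ge1$, with $s_1=y_*$. List each inequality that is tight at $\bar g$ exactly $L$ times, where $L$ is specified below. Let $s_0$ be the sum of those $s_j$ that vanish at $g^1$. Put $w^0:=-\nabla s_0$ and $w^k:=\nabla\Psi(g^k)$ for $k\ge1$. For every $k\ge0$, the vertex $g^{k+1}$ is the unique maximizer of $\ip{w^k}{\cdot}$. The $w^k$ have uniformly polynomial length, because the $g^k$ are vertices. So Lemma \ref{lem:margin} provides one $\gamma\le1$ for all the pairs $(w^k,g^{k+1})$.

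For parameters $\delta,B,\kappa>0$ and $0<\omega\le\delta$, let $Y(g)$ be the vector with entries
\[
\delta s_j(g)\ \ (j\ge1),\qquad1-\delta\sum_{j\ge1}s_j(g),\qquad B\pm u_i(g)\ \ (i\ge1),\qquad B\pm\Big(\delta u_0(g)+\frac1{2\delta}\Big),
\]
and put $X(g):=\kappa\,(Y(g),\omega s_0(g))$. The affine map $X$ is injective because $\mathcal P$ is bounded. The entries of $Y(g)$ have a constant sum $S>0$, so $X$ never vanishes. We define $\mathcal A:=X(\R^D)$, $\hat x^k:=X(g^k)$ for $k\ge1$, $\bar x:=X(\bar g)$, and $\chi(x):=x_1/(\kappa\delta)$.

Let $n_1$ be the number of entries of $X$ that do not come from the repeated inequalities, and take $L:=(n_1+1)^2$. Then $\bar x$ has at most $n_1$ nonzero entries. Since $\bar g$ is a vertex, every other point of $\mathcal A$ has at least $L$ nonzero entries. This gives (iv).

The function $Q:=\|X\|_2^2/(2\kappa^2)$ satisfies
\[
Q-\Psi=\delta^2u_0^2+\frac{\delta^2}2\sum_{j\ge1}s_j^2+\frac12\Big(1-\delta\sum_{j\ge1}s_j\Big)^2+\frac{\omega^2}2s_0^2+\text{const}.
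\]
Choose $\delta$ so small that $\delta\sum_{j\ge1}s_j\le1$ and $\|\nabla Q-\nabla\Psi\|_2\le\gamma/4$ on $\mathcal P$, for every $\omega\le\delta$. Next choose $B$ so that $Y\ge0$ on $\mathcal P$. Finally choose $\kappa$ and $\omega$ with
\[
\kappa\le\min\Big\{\frac{2\delta\gamma}{C},\frac{\epsilon}{S+1}\Big\},\qquad
\omega\le\min\Big\{\delta\gamma,\frac{\kappa\gamma}{4C\|w^0\|_2}\Big\}.
\]
All these numbers can be taken of polynomial length. Properties (i) and (iii) now follow from Proposition \ref{prop:orbit}.

To prove (ii), note that $\|Y(g)\|_1\ge S+2\delta\viol(g)$ for all $g$, while $\|Y(g)\|_1=S$ on $\mathcal P$. For $k\ge1$ and $x=X(g)$, the left-hand side of (ii) is therefore at least
\[
2\kappa\delta\viol(g)+\alpha\kappa^2\ip{w^k}{g^{k+1}-g}-\Big(\frac{\alpha\kappa^2\gamma}4+\kappa\omega\|w^0\|_2\Big)\|g-g^{k+1}\|_2 .
\]
By \eqref{eq:margin} and the choice of $\kappa$ and $\omega$, this is at least $\frac{\kappa^2\gamma}{2C}\|g-g^{k+1}\|_2$. For $k=0$, we have $s_0(g)=\ip{w^0}{g^1-g}$, and the left-hand side is at least
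\[
2\kappa\delta\viol(g)+\kappa\omega s_0(g)\ge\kappa\omega\gamma\|g-g^1\|_2 .
\]
Dividing these constants by an upper bound on the Lipschitz constant of $X$ gives $\nu$.
\end{proof}

\subsection{On exact recovery}
Whether BP recovers a given signal can be tested in polynomial time by linear programming. An arbitrarily small springback term changes this.

\begin{theorem}[prediction of recovery]\label{thm:recovery}
Given $A$, $\bar x$, and $\alpha$, it is PSPACE-complete to decide whether the DCA-springback with $b=A\bar x$ and $\tau=0$ converges to $\bar x$. For every fixed $c>0$, this remains true when $\alpha p\le c$, every subproblem has a unique solution, and $\bar x$ is the unique sparsest solution of $Ax=b$ and has at most $\sqrt n$ nonzero entries.
\end{theorem}
\begin{proof}
Membership was shown in Section \ref{sec:tools}. Apply Theorem \ref{thm:sim} with $C=\alpha=1$ and $\epsilon\le c$. By (ii), the only run is $(\hat x^k)$. By (iii), it converges to $\bar x$ exactly when $(\Phi,a)$ is accepting. Now use Lemma \ref{lem:net}.
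\end{proof}

\begin{corollary}
Deciding convergence to $\bar x$ is also PSPACE-hard for the constrained DCA with the MCP and with the $\ell_{1-2}$ penalty, started at zero.
\end{corollary}
\begin{proof}
For the MCP with parameter $1$, the vector $\alpha x^k$ in \eqref{eq:dca} is replaced by the projection of $x^k$ onto $[-1,1]^n$. This leaves the above run unchanged if $\epsilon\le1$. For the $\ell_{1-2}$ penalty, it is replaced by $x^k/\|x^k\|_2$ for $k\ge1$. Take $C=2$ and $\epsilon=1/2$, and append an entry constrained to equal $1/2$. Then $1/\|x^k\|_2\in[1,2]$, so Theorem \ref{thm:sim}(ii) applies at every step.
\end{proof}

\section{Complexity of blow-up}\label{sec:blow}
We next let the output $\chi$ of the simulation trigger a blow-up, first with noisy and then with noise-free measurements.

\subsection{Noisy measurements}
\begin{theorem}[hardness above the safeguard]\label{thm:noisy}
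For every fixed $c>1/2$, it is PSPACE-hard to distinguish, among instances with $\alpha p<c$, those on which every run blows up from those on which every run converges.
\end{theorem}
\begin{proof}
The output of the simulation will shift the center of the ball in Lemma \ref{lem:ball}. We may assume $c\le1$. Fix $d>100$ such that $\tau:=\sqrt{d-1}$ is an integer and $\frac12+\frac3d<c$. Apply Theorem \ref{thm:sim} with $C=1$ and $\epsilon=1/d$. Choose positive rational numbers of polynomial length with
\[
\eta\le\min\Big\{\frac\nu2,\frac1{4\|\chi\|_2}\Big\},\qquad
\mu\le\min\Big\{\frac{\nu}{8d\|\chi\|_2},\frac1{3Td^2}\Big\},\qquad
M>\max\Big\{\frac{4(n_0+2)\tau}{\nu\eta},\frac{\tau}{\|b_0\|_2}\Big\}.
\]
Let $\alpha=1$, and let $\Omega$ consist of the points $(v,x,z)\in\R^{n_0}\times\R^d\times\R$ with
\[
M^2\|A_0v-b_0\|_2^2+\big\|x+\tfrac z2e_1-\one-\mu(2\chi(v)-1)e_1\big\|_2^2\le\tau^2 .
\]
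The corresponding matrix $A$ has full row rank, and $0\notin\Omega$. Taking $v=\hat x^1$ and arguing as in \eqref{eq:pball}, we get $p\le\frac12+\frac3d<c$.

\emph{Step 1: every run follows the simulation.} We show that all iterates satisfy $\|v^k-\hat x^k\|_2\le\eta$, and hence $\|v^k\|_2\le1$. This holds for $k=0$. Assume it for $k$, and let $(v,x,z)$ be the next iterate. Its existence implies \eqref{eq:three}, because $(0,e_1,-2)\in\ker A$. Also $|x_1^k+z^k/2|\le2+\tau$, by feasibility if $k\ge1$. Together these bounds give $1+|x_1^k|\le4+\tau\le d$.

Put $H(v):=\|v\|_1-\ip{v^k}{v}$, so that the objective of the subproblem is $H(v)+J_k(x,z)$. The point $(\hat x^{k+1},\,x+2\mu\chi(\hat x^{k+1}-v)e_1,\,z)$ is feasible. Comparing with it gives
\[
H(v)-H(\hat x^{k+1})\le2\mu d\|\chi\|_2\|v-\hat x^{k+1}\|_2\le\frac\nu4\|v-\hat x^{k+1}\|_2 .
\]
On the other hand, the function $H(\cdot)-H(\hat x^{k+1})-\frac\nu2\|\cdot-\hat x^{k+1}\|_2$ is nonnegative on $\mathcal A$, by Theorem \ref{thm:sim}(ii) and $\eta\le\nu/2$. It is $(n_0+2)$-Lipschitz, and $\operatorname{dist}(v,\mathcal A)\le\tau/M$ because the system is normalized. Hence $\frac\nu4\|v-\hat x^{k+1}\|_2\le(n_0+2)\tau/M$, which completes the induction.

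\emph{Step 2: reduction to Lemma \ref{lem:ball}.} With $v^{k+1}$ held fixed, $(x^{k+1},z^{k+1})$ solves \eqref{eq:J} for
\[
\mu_k:=\mu(2\chi(v^{k+1})-1),\qquad\varrho_k:=\big(\tau^2-M^2\|A_0v^{k+1}-b_0\|_2^2\big)^{1/2}.
\]
By Step 1, $\mu_k\in[-\frac32\mu,-\frac12\mu]$ if $\chi(\hat x^{k+1})=0$, and $\mu_k\in[\frac12\mu,\frac32\mu]$ if $\chi(\hat x^{k+1})=1$.

Suppose that $(\Phi,a)$ is not accepting. Lemma \ref{lem:ball}(a) gives $z^k=0$ and $0\le x_1^k<1$. Every vector in $\ker A$ has $x_2=\dots=x_d=0$, and all the other entries of the iterate lie in $[-1,1]$. Thus \eqref{eq:solv} holds at every step, and the run converges by Proposition \ref{prop:dich}.

Suppose that $(\Phi,a)$ is accepting and that some run is infinite. Then $\sum_k(\mu_k)_-\le\frac32\mu T\le1/(2d^2)$, and $\mu_k\ge\mu/2$ for $k\ge T$. To contradict Lemma \ref{lem:ball}(b), it remains to check that $\varrho_k\ge4$. If $\varrho_k<4$, then the next iterate $(v,x,z)$ satisfies $|x_1+z/2|\le6$, and $|x_1-2z|\le3$ because the run continues. These bounds give $x_1^2+z^2\le44$. Using $\SP_1(v)\ge0$ and $|x_i|-\frac12x_i^2\ge\frac12-\frac12(x_i-1)^2$, we get
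\[
\SP_1(v,x,z)\ge\frac{d-1}2-8-22>1>p .
\]
This contradicts \eqref{eq:descent}, since the first iterate has value less than $p$. So every run blows up, and Lemma \ref{lem:net} finishes the proof.
\end{proof}

\subsection{Noise-free measurements}
Without noise, the outcome can be made the same for exponentially different values of $\alpha$.

\begin{theorem}[a gap in the parameter]\label{thm:gap}
Given $(\Phi,a)$ and a rational $C\ge3$, one can compute in polynomial time a normalized system $Ax=b$, whose dimensions do not depend on $C$, with the following properties for $\tau=0$. The value $\alpha=3$ satisfies \eqref{eq:old}. If $(\Phi,a)$ is accepting, then every run with $\alpha\in[3,C]$ blows up. Otherwise every run with $\alpha\in(0,C]$ converges.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:sim} with $\epsilon=1/25$, and choose $0<\mu\le1/C$ with $\mu(1+C)\|\chi\|_2<\nu$. Let $Ax=b$ be a normalized system whose solutions are the points
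\[
Z(v,r):=\Big(v,\ \frac{1+r}4+\mu\chi(v),\ \Big(\frac34+\frac\mu2\Big)r,\ \frac{1-r}{16}\,\one\Big),\qquad v\in\mathcal A,\quad r\in\R,
\]
where $\one\in\R^{16}$. The point $Z(\hat x^1,0)$ has $\ell_1$ norm at most $3/2$ and $\ell_2$ norm at most $2/5$. Hence $\|b\|_2\le3/5$, so $\alpha=3$ satisfies \eqref{eq:old}. Also $p\le3/2$, so Theorem \ref{thm:safe} covers $\alpha\le1/3$. From now on, let $\alpha\in[1/3,C]$.

We have
\begin{equation}\label{eq:split}
\|Z(v,r)\|_1\ge\|v\|_1+\mu\chi(v)+f(r),\qquad f(r):=\frac{1+r}4+\Big(\frac34+\frac\mu2\Big)|r|+|1-r|,
\end{equation}
with equality if $r\ge0$ and $\chi(v)\ge0$. The slope of $f$ is negative on $(-\infty,0)$, equals $\mu/2$ on $(0,1)$, and equals $2+\mu/2$ on $(1,\infty)$. Up to a term independent of $(v,r)$, the inner product $\ip{Z(v',r')}{Z(v,r)}$ equals
\begin{equation}\label{eq:tilt}
\ip{v'}{v}+\mu\Big(\frac{1+r'}4+\mu\chi(v')\Big)\chi(v)+\Big[\Big(\frac18+\Big(\frac34+\frac\mu2\Big)^2\Big)r'+\frac\mu4\chi(v')\Big]r .
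\end{equation}

Suppose that $k=0$, or that the $k$th iterate is $Z(\hat x^k,0)$. By \eqref{eq:split} and \eqref{eq:tilt}, the objective of the subproblem is bounded below by a function of $v$ plus a function of $r$. The first differs from $\|v\|_1-\alpha\ip{\hat x^k}{v}$ by a linear form of norm less than $\nu$. Its unique minimizer on $\mathcal A$ is therefore $\hat x^{k+1}$. The second is $f(r)-\frac{\alpha\mu}4\chi(\hat x^k)r$. Its unique minimizer is $r=0$ if $\chi(\hat x^k)=0$, and $r=1$ if $\chi(\hat x^k)=1$ and $\alpha\ge3$. Equality holds in \eqref{eq:split} at these points, so they give the unique next iterate.

If $(\Phi,a)$ is not accepting, the run is thus $Z(\hat x^k,0)$ for all $k\ge1$, and it converges. If $(\Phi,a)$ is accepting and $\alpha\ge3$, the run reaches a point with $r=1$. The bracket in \eqref{eq:tilt} is then at least $\frac{11}{16}+\frac34\mu$. After multiplication by $\alpha$ it exceeds $2+\mu/2$, so the next subproblem is unbounded as $r\to\infty$.
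\end{proof}

\begin{corollary}\label{cor:gap}
For $\tau=0$, deciding blow-up is PSPACE-complete, even when $\alpha=0.7$, the condition \eqref{eq:old} holds, and $A$ has condition number at most $3/2$. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates
\[
\alpha^*(A,b):=\inf\{\alpha>0:\text{some run blows up}\}
\]
within a factor $2^n$.
\end{corollary}
\begin{proof}
Membership was shown in Section \ref{sec:tools}. For $\lambda>0$, replacing $(b,\alpha)$ by $(\lambda b,\alpha/\lambda)$ multiplies every run by $\lambda$ and preserves \eqref{eq:old}. Theorem \ref{thm:gap} with $\lambda=30/7$ gives the first claim. For the second, take $C=4^{n+1}$. Then $\alpha^*\le3$ if $(\Phi,a)$ is accepting, and $\alpha^*\ge4^{n+1}$ otherwise.
\end{proof}

\subsection{Remarks on the results}
On the instances in the first part of Corollary \ref{cor:gap}, $\alpha=0.7$ is exactly the value selected by the subroutine of \cite[Section 6.2]{AWY}. The second part shows that, unless $\mathrm P=\mathrm{PSPACE}$, every polynomial-time computable lower bound on $\alpha^*$ is exponentially conservative on some instances. The results have the following limits.
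\begin{itemize}
\item They are worst-case statements. The hard instances involve numbers of exponentially different sizes, and they say nothing about random sensing matrices, for which much larger values of $\alpha$ may be safe.
\item They concern the exact iteration \eqref{eq:dca} without an iteration limit or a stopping tolerance. A run truncated after polynomially many steps can simply be carried out.
\item For $\tau>0$ we prove PSPACE-hardness but not membership. The examples showing that $1/2$ is optimal have $\tau>0$, and we have not determined the best constant when only $\tau=0$ is allowed.
\end{itemize}

\section{Conclusion}\label{sec:con}
The product of the springback parameter and the BP value governs the worst-case behavior of the DCA-springback. Up to $\alpha p=1/2$, the algorithm converges and the model has a local minimizer, whatever the sensing matrix and the noise level. Beyond this value both properties can fail, and predicting blow-up is PSPACE-hard. On either side of the threshold the iteration can simulate any polynomial-space computation, although each of its steps is a convex program.

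\begin{thebibliography}{99}
\bibitem{APR} {\sc I.~Adler, C.~Papadimitriou, and A.~Rubinstein}, {\em On simplex pivoting rules and complexity theory}, in Integer Programming and Combinatorial Optimization (IPCO), 2014, pp.~13--24.

\bibitem{AZ} {\sc A.~A. Ahmadi and J.~Zhang}, {\em On the complexity of finding a local minimizer of a quadratic function over a polytope}, Mathematical Programming, 195 (2022), pp.~783--792.

\bibitem{AWY} {\sc C.~An, H.-N. Wu, and X.~Yuan}, {\em The springback penalty for robust signal recovery}, arXiv:2110.06754, 2021.

\bibitem{ABS} {\sc H.~Attouch, J.~Bolte, and B.~F. Svaiter}, {\em Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods}, Mathematical Programming, 137 (2013), pp.~91--129.

\bibitem{BDHM} {\sc E.~Bach, Y.~Disser, S.~Huiberts, and N.~Mosis}, {\em An unconditional lower bound for the active-set method in almost-linear programming}, arXiv:2507.16648; preliminary version in SODA 2026.

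\bibitem{BHH} {\sc B.~Beach, R.~Hildebrand, and J.~Huchette}, {\em Compact mixed-integer programming formulations in quadratic optimization}, Journal of Global Optimization, 84 (2022), pp.~869--912.

\bibitem{CG} {\sc L.~Chen and Y.~Gu}, {\em The convergence guarantees of a non-convex approach for sparse recovery}, IEEE Transactions on Signal Processing, 62 (2014), pp.~3754--3767.

\bibitem{CDS} {\sc S.~S. Chen, D.~L. Donoho, and M.~A. Saunders}, {\em Atomic decomposition by basis pursuit}, SIAM Review, 43 (2001), pp.~129--159.

\bibitem{CGWWYY} {\sc Y.~Chen, D.~Ge, M.~Wang, Z.~Wang, Y.~Ye, and H.~Yin}, {\em Strong NP-hardness for sparse optimization with concave penalty functions}, in International Conference on Machine Learning, 2017; arXiv:1501.00622.

\bibitem{FGHS} {\sc J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani}, {\em The complexity of computing KKT solutions of quadratic programs}, in ACM Symposium on Theory of Computing, 2024; arXiv:2311.13738.

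\bibitem{FS} {\sc J.~Fearnley and R.~Savani}, {\em The complexity of the simplex method}, in ACM Symposium on Theory of Computing, 2015, pp.~201--208.

\bibitem{Hof} {\sc A.~J. Hoffman}, {\em On approximate solutions of systems of linear inequalities}, Journal of Research of the National Bureau of Standards, 49 (1952), pp.~263--265.

\bibitem{Orp} {\sc P.~Orponen}, {\em The computational power of discrete Hopfield nets with hidden units}, Neural Computation, 8 (1996), pp.~403--415.

\bibitem{PL} {\sc T.~Pham Dinh and H.~A. Le Thi}, {\em Convex analysis approach to DC programming: theory, algorithms and applications}, Acta Mathematica Vietnamica, 22 (1997), pp.~289--355.

\bibitem{RW} {\sc T.~Roughgarden and J.~R. Wang}, {\em The complexity of the $k$-means method}, in European Symposium on Algorithms, 2016.

\bibitem{Sch} {\sc A.~Schrijver}, {\em Theory of Linear and Integer Programming}, Wiley, Chichester, 1986.

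\bibitem{Yar} {\sc D.~Yarotsky}, {\em Error bounds for approximations with deep ReLU networks}, Neural Networks, 94 (2017), pp.~103--114.

\bibitem{YLHX} {\sc P.~Yin, Y.~Lou, Q.~He, and J.~Xin}, {\em Minimization of $\ell_{1-2}$ for compressed sensing}, SIAM Journal on Scientific Computing, 37 (2015), pp.~A536--A563.

\bibitem{Zhang} {\sc C.-H. Zhang}, {\em Nearly unbiased variable selection under minimax concave penalty}, The Annals of Statistics, 38 (2010), pp.~894--942.
\end{thebibliography}

\end{document}
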